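\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\I}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\state}[2]{\medskip\noindent\textbf{#1:} \emph{#2}\medskip}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

\title{String Stability towards Both Ends with Identical Linear Controllers:\\
Four Neighbors per Side are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a chain of double integrators in which every vehicle applies the same rational linear feedback to the $r$ gaps ahead of it and the $r$ gaps behind it, gaps beyond the ends being read as zero. Farnam and Sarlette obtained $(L_2,l_2)$ string stability with respect to disturbances on a few leading vehicles by making the coupling asymmetric. We give an explicit mirror-symmetric controller, with $r=4$ and integral action, that is string stable with respect to disturbances on any fixed number of vehicles at both ends at once. Disturbances may even act everywhere, if they are weighted by the cube of the distance to the nearer end. We then prove that no controller of this class with $r\le3$, symmetric or not and of any dynamic order, is string stable with respect to disturbances on the first and the last vehicle. In particular, four is the smallest range at which a symmetric controller of this class can be string stable towards the leader.
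\end{abstract}

\section{Introduction}

A chain of acceleration-controlled vehicles is string stable if disturbances produce spacing errors that are bounded independently of the number of vehicles \cite{SH}. We use the $(L_2,l_2)$ version of this property, where squares are summed over both time and vehicles, and we allow only relative measurements.

Most results in this setting are negative. Identical linear controllers that follow the predecessor amplify some frequency exponentially \cite{SPH}. Symmetric nearest-neighbor coupling can keep each single error bounded \cite{YS}, but not the sum over the chain \cite{SPH,BH}. Asymmetry in the velocity gains alone reduces the growth of the gain to linear in the chain length \cite{HKA}. When all vehicles are disturbed, no homogeneous local discrete-time controller is string stable, even with nonlinearities and communication \cite{FS2}.

Farnam and Sarlette \cite{FS} found a positive result by restricting the disturbances to a fixed number of leading vehicles. Their controller is an asymmetric nearest-neighbor PD law, with no dedicated controller at the ends of the chain. They split the response into a forward and a backward flow, and the asymmetry makes the forward flow contract. The backward flow then amplifies, as also shown in \cite{MHS} for more general nearest-neighbor laws with asymmetric positional coupling. So only one end is protected, and the extension suggested in \cite{FS} requires disturbances that decrease exponentially along the chain.

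This paper asks whether asymmetry is needed, and whether one must choose an end. We keep identical rational linear controllers with no special law at the boundaries, and let each vehicle see $r$ neighbors on each side. The answers depend sharply on $r$.
\begin{itemize}
\item[(i)] For $r=4$, an explicit mirror-symmetric controller is string stable with respect to disturbances on the first $\bar k$ and the last $\bar k$ vehicles. The same controller works for every $\bar k$, with gain $O(\bar k^3)$ (Theorem 3).
\item[(ii)] For $r\le3$, no controller of the class is string stable with respect to disturbances on the first and the last vehicle, whatever its order or asymmetry (Theorem 10).
\end{itemize}
Thus the known failure of symmetric control extends to ranges two and three, and stops there. We know of no earlier controller of this class that protects both ends.

Two restrictions should be kept in mind. First, (ii) concerns vehicles that all run the same law. With dedicated end controllers, the two end vehicles could simply follow their neighbors and be ignored by them. Second, the controller in (i) has a double pole at $s=0$. This gives the formation as a whole additional marginal modes, which do not show in the spacing errors. We prove that such a pole is unavoidable in this class, at any range (Lemma 6).

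The decomposition into flows follows \cite{FS,MHS}. Designing the closed loop as a product of simple factors is the idea of serial consensus \cite{HT}. That design multiplies finite Laplacians, whereas we truncate a product, which behaves differently at the ends. Toeplitz matrices whose symbol has zeros in geometric progression are known to be exactly solvable, see e.g.\ \cite{GT}, so we claim no novelty for Lemma 1 as a matrix identity. The lower bound uses Widom's determinant formula \cite{BG}.

Section 2 describes the model and the controller. Section 3 proves (i) and Section 4 proves (ii).

\section{Model description}

\subsection{Vehicle chain}

The vehicles obey $\ddot x_k=u_k+d_k$ for $k=0,\dots,N$. The spacing errors are $e_k=x_{k-1}-x_k$ for $1\le k\le N$, and we set $e_k=0$ for all other $k$. A \emph{controller of range $r$} is a law
\begin{equation}\label{ctrl}
u_k=\sum_{j=1}^r\big(P_j(s)\,e_{k+1-j}-Q_j(s)\,e_{k+j}\big),\qquad k=0,\dots,N,
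\end{equation}
where $P_j,Q_j$ are real rational functions that depend on neither $k$ nor $N$. They may have any order and any poles. The controller is \emph{symmetric} if $P_j=Q_j$ for all $j$. The controller of \cite{FS}, including its boundary equations, is \eqref{ctrl} with $r=1$ and $P_1,Q_1$ of PD type.

Let $z$ denote the shift $(ze)_k=e_{k-1}$, and put
\[
K=\sum_{j=1}^r\big(P_jz^{j-1}-Q_jz^{-j}\big),\qquad
a(s,z)=s^2+(1-z)K=\sum_{|j|\le r}a_j(s)z^j .
\]
With $d'_k=d_{k-1}-d_k$, the error dynamics are
\[
T_N(a)\,e=d',\qquad T_N(a)=(a_{k-l})_{k,l=1}^N .
\]
Note that $a(s,1)=s^2$. Reversing the chain replaces $z$ by $1/z$; we call this \emph{mirroring}. We write $D_N=\det T_N(a)$, with $D_0=1$.

\subsection{String stability towards the ends}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|e\|_2^2=\sum_k\int|e_k(t)|^2dt$. Let $\delta_1,\delta_N$ be the first and last unit vectors. The transfer functions from $d_0$ and $d_N$ to $e$ are $T_N(a)^{-1}\delta_1$ and $-T_N(a)^{-1}\delta_N$.

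\state{Definition}{A controller is string stable towards the leader if $D_N\not\equiv0$ for all $N$ and there is a $\gamma$ such that $\|T_N(a)^{-1}\delta_1\|\le\gamma$ for all $N\ge1$ and $\re s>0$. It is string stable towards both ends if the same also holds for $\delta_N$.}

By Parseval's identity, this is $(L_2,l_2)$ string stability with respect to $d_0$, respectively $d_0$ and $d_N$. For a symmetric controller the two notions coincide, by mirroring.

\subsection{A symmetric controller of range four}

Put $\lambda=(1-z)(1-1/z)$ and
\[
\ell_1=s,\quad \ell_2=s(s+3)^2,\quad \ell_3=s(s^2+5s+5)^2,\quad \ell_4=s(s^3+7s^2+14s+7)^2 .
\]
Our controller is
\begin{equation}\label{design}
K=(1-1/z)\,\frac{s^2}{\lambda}\Big[\prod_{i=1}^4\Big(1+\frac{\lambda}{\ell_i}\Big)-1\Big],
\qquad\text{so that}\qquad a=s^2\prod_{i=1}^4\Big(1+\frac{\lambda}{\ell_i}\Big).
\end{equation}
It has range four and is symmetric. It consists of the relative velocity feedback $\dot e_k-\dot e_{k+1}$ and a strictly proper filter with denominator $h=\ell_1\ell_2\ell_3\ell_4/s^2$. When each vehicle realizes its filter with this denominator, the errors satisfy the differential equation
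\begin{equation}\label{ode}
T_N(b)\,e=h\,d',\qquad b=\prod_{i=1}^4(\ell_i+\lambda).
\end{equation}

\section{Proof of string stability towards both ends}

In this section, $C$ and the constants implied by $\asymp$ are absolute.

\subsection{Analysis I: inversion of the dynamics}

For $s\notin[-4,0]$, write $s=q+q^{-1}-2$ with $0<|q|<1$. The polynomials $\ell_i$ were chosen so that
\[
\ell_i=q^{2i-1}+q^{1-2i}-2=q^{1-2i}(1-q^{2i-1})^2 .
\]
Hence $b$ annihilates the eight sequences $k\mapsto q^{jk}$ with $j=\pm1,\pm3,\pm5,\pm7$. The flows in each direction are thus $q,q^3,q^5,q^7$, and all of them contract. With $[k]=1-q^{2k}$, define for $n\ge1$
\[
X^{(n)}_k=q^{k-1}V_kW_k,\qquad
V_k=\frac{[k][k+1][k+2]}{[1][2][3]},\qquad
W_k=\prod_{j=1}^4\frac{[n+j-k]}{[n+j-1]},
\]
\[
\pi_n=q^{-16}\prod_{j=0}^3\frac{[n+4+j]}{[n+j]} .
\]

\state{Lemma 1}{Let $L$ be the lower triangular $N\times N$ matrix with $L_{kp}=X^{(N+1-p)}_{k+1-p}$ for $k\ge p$, and let $\Pi=\operatorname{diag}(\pi_N,\dots,\pi_1)$. For $s\notin[-4,0]$, the matrix $T_N(b)$ is invertible and $T_N(b)^{-1}=L\,\Pi^{-1}L^{T}$.}

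\pf As a function of $k\in\mathbb Z$, $X^{(n)}_k$ is a combination of the eight sequences above, so $b$ annihilates it. It vanishes at $k=-2,-1,0$ and at $k=n+1,\dots,n+4$. Also $X^{(n)}_1=1$, and $[-k]=-q^{-2k}[k]$ gives $X^{(n)}_{-3}=-\pi_n$. The coefficient of $z^4$ in $b$ is $1$, so
\[
T_n(b)\,\big(X^{(n)}_1,\dots,X^{(n)}_n\big)^T=\pi_n\delta_1 .
\]
Therefore $T_N(b)L$ is upper triangular with diagonal $\Pi$. The same holds for $L^TT_N(b)L$. This last matrix is symmetric, so it equals $\Pi$. Finally $\pi_n\ne0$, because $|q|<1$. \fin

\subsection{Analysis II: bounding the factors}

Let $\re s\ge0$ and $s\ne0$. Write $q=e^{-\mu}$ with $|\im\mu|\le\pi$, and put $\rho=\min(1,|\mu|)$.

\state{Lemma 2}{We have $|h/\pi_n|\le C|q|^2\rho^4$ and $\|L\|\le C\rho^{-4}$. Moreover $|X^{(n)}_{k+1}-X^{(n)}_k|\le C(k+1)^2$ for $0\le k\le n$.}

\pf We have $\cosh(\re\mu)\cos(\im\mu)=1+\re s/2\ge1$, while $\cosh y\cos y\le1$ on $[0,\pi/2]$. Hence $|\im\mu|\le\re\mu$. It follows that $1-|q|\asymp\rho$ and that $|1-q^k|\asymp\min(1,k\rho)$ for $k\ge1$. This gives $|h|\asymp|q|^{-14}\rho^4$ and $|\pi_n|\asymp|q|^{-16}$, which is the first bound.

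For $0\le k\le n+1$ we get $|V_k|\le C\min(k,1/\rho)^3$ and $|W_k|\le C$. Thus $|L_{kp}|\le C\rho^{-3}|q|^{k-p}$, and summing along rows and columns gives $\|L\|\le C\rho^{-4}$.

The last bound is clear for $k=0$. For $1\le k\le n$, we have $|q^k-q^{k-1}|\le C\rho$ and
\[
|V_{k+1}-V_k|=\Big|q^{2k}\frac{[k+1][k+2]}{[1][2]}\Big|\le Ck^2,\qquad
|W_{k+1}-W_k|\le C\Big|\frac{[4]}{[n]}\Big|\le C\max(\rho,1/n).
\]
Since $\min(k,1/\rho)^3\max(\rho,1/n)\le k^2$, the product rule gives the claim. \fin

\state{Theorem 3}{Apply the controller \eqref{design}, and let $w_k=1+\min(k,N-k)$.
\newline(a) For each $N$, all poles of the error dynamics \eqref{ode} lie in $[-4,0)$. Without disturbances, the errors therefore decay exponentially from any initial state.
\newline(b) From zero initial conditions, for all $N$ and all disturbances,
\[
\|e\|_2^2\le C\sum_{k=0}^N w_k^6\int|d_k(t)|^2dt .
\]
In particular, the gain from disturbances on the first $\bar k$ and last $\bar k$ vehicles is at most $C\bar k^3$.
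\newline(c) There is an absolute $\varepsilon_0>0$ such that (b) remains true when every $u_k$ passes through a common actuator $g\in H_\infty$ with $\|g-1\|_\infty\le\varepsilon_0$.}

\pf (a) Lemma 1 excludes poles outside $[-4,0]$. At $s=0$, the matrix $T_N(\lambda^4)$ is positive definite.

(b) By Lemmas 1 and 2, $e=hL\Pi^{-1}L^Td'$ satisfies $\|e\|\le C\|L^Td'\|$ at each $s$. Write $X=X^{(n)}$ with $n=N+1-p$. Summation by parts, with $X_0=X_{n+1}=0$, gives
\[
|(L^Td')_p|=\Big|\sum_{j=p-1}^N(X_{j+2-p}-X_{j+1-p})\,d_j\Big|\le C\sum_{j\ge p-1}(j+1)^2|d_j| .
\]
The dual Hardy inequality states that $\sum_{p\ge1}(\sum_{i\ge p}y_i)^2\le4\sum_{i\ge1}i^2y_i^2$ for $y_i\ge0$. It yields $\|e\|^2\le C\sum_j(j+1)^6|d_j|^2$. Apply this to the part of $d$ supported on $j\le N/2$, and its mirror image to the rest. Parseval's identity concludes.

(c) Put $T=T_N(a)$. Since $|s|\asymp\rho^2/|q|$, Lemma 2 gives $\|s^2T^{-1}\|\le C$. The actuator replaces $T$ by
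\[
s^2I+g\,(T-s^2I)=T\,\big[I+(g-1)(I-s^2T^{-1})\big].
\]
For small $\varepsilon_0$, the bracket has an inverse of norm at most $2$ on the whole right half-plane. \fin

\section{Proof that range three does not suffice}

Throughout this section we assume that a controller \eqref{ctrl} is string stable towards both ends, with constant $\gamma$. Constants may now depend on the controller. Since $(T_N(a)^{-1})_{11}=D_{N-1}/D_N$, we have
\begin{equation}\label{nozero}
|D_N|\ge\gamma^{-N}\qquad\text{for }\re s\ge0,\text{ away from the poles of }a .
\end{equation}
We first show that range three forces the chain to carry waves in both directions. We then show that their reflections either destabilize the chain or resonate too strongly.

\subsection{Analysis III: the flows at low frequency}

Restrict $s$ to a small punctured disc around $0$, in which each $a_j\not\equiv0$ has neither zeros nor poles. Let $z^{n_0}$ and $z^{-m_0}$ be the highest and lowest powers in $a$. Both $n_0$ and $m_0$ lie in $[0,r]$, because $D_N\not\equiv0$.

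\state{Lemma 4}{For such $s$ with $\re s>0$, we have
\[
a=\kappa\prod_{i=1}^{n_0}(1-\phi_iz)\prod_{j=1}^{m_0}(1-\beta_j/z)\qquad\text{with }|\phi_i|,|\beta_j|<1,
\]
and
\begin{equation}\label{Y}
\Big|\frac{\prod_j(1-\beta_j)}{s^2}\prod_i\frac{1-\phi_i}{1-\phi_iz}\Big|\le\frac{\gamma}{\sqrt{1-|z|^2}}\qquad(|z|<1).
\end{equation}
The same bound holds with the $\phi_i$ and $\beta_j$ interchanged.}

\pf Let $(y_k)$ be a weak limit point in $l_2$ of $T_N(a)^{-1}\delta_1$. Then $Y(z)=\sum_ky_kz^{k-1}$ has norm at most $\gamma$ in the Hardy space $H^2$. The equations for $y$ say that $z^{m_0}aY$ is a monic polynomial of degree $m_0$. So $Y$ is rational, and it has no pole in $|z|\le1$ because it lies in $H^2$. Hence $z^{m_0}a$ has at most $m_0$ zeros in $|z|\le1$. By mirroring, it has at most $n_0$ zeros in $|z|\ge1$.

There are $n_0+m_0$ zeros in total. This proves the factorization and gives $1/Y=\kappa\prod_i(1-\phi_iz)$. Now use $a(s,1)=s^2$ to eliminate $\kappa$, and the bound $|Y(z)|\le\gamma(1-|z|^2)^{-1/2}$. \fin

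We call the $\phi_i$ \emph{forward flows} and the $\beta_j$ \emph{backward flows}. The corresponding zeros of $a$ are $\zeta=1/\phi_i$ and $\zeta=\beta_j$. They are Puiseux series in $s$, which we continue to $|\arg s|<\pi$. The \emph{order} of a flow $\phi$ is the number $\nu\ge0$ with $|1-\phi|\asymp|s|^\nu$. Let $\Sigma_f$ and $\Sigma_b$ be the sums of the forward and of the backward orders. Then
\begin{equation}\label{kappa}
|\kappa|\asymp|s|^{2-\Sigma_f-\Sigma_b}.
\end{equation}

\state{Lemma 5}{If a zero $\zeta$ tends to $\zeta_0\in\{1,-1\}$ as $s\to0$, then $\log(\zeta/\zeta_0)\sim c\,s^{1/k}$ with $c\ne0$ and $k$ a positive integer.
\newline(a) If $k=1$, then $c$ is real and $\log(\zeta/\zeta_0)=cs+O(s^2)$.
\newline(b) Zeros with $k=2$ come in pairs: a forward one with $|\arg c|\le\pi/4$, and a backward one with coefficient $-c$.
\newline(c) If $k\ge3$, at least three zeros have this $\zeta_0$ and this $k$, and both directions occur among them.}

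\pf Let the leading term be $cs^{p/k}$, with $p/k$ in lowest terms. Continuation around $s=0$ permutes the zeros and multiplies $c$ by all $k$-th roots of unity. As $s$ ranges over the open right half-plane, the arguments of these leading terms sweep $k$ equally spaced open arcs of length $\pi p/k$. No arc may contain $\pm\pi/2$, since a zero would then cross the unit circle, contrary to Lemma 4.

For $p\ge3$ the arcs cover all directions. For $p=2$, $k$ is odd and the arcs miss only $k$ equally spaced directions, no two of which are opposite. So $p=1$. The same condition gives (b) and the reality of $c$ in (a). It also gives (c), since the $k$ coefficients have nonzero real parts and sum to zero.

For the remainder in (a), sum $\log(\zeta/\zeta_0)$ over all zeros with the same $\zeta_0$ and the same leading term $cs$. The sum is single-valued, hence analytic at $0$, and it is real for real $s$. So its real part at $s=\I\omega$ is $O(\omega^2)$. The real parts of the summands do not have opposite signs, so each is $O(\omega^2)$. A first further term $c's^\theta$ with $1<\theta<2$ would need $\re(c'e^{\pm\I\pi\theta/2})=0$ for both signs, which forces $c'=0$. \fin

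A flow of order $1$ is called a \emph{wave}. Its zero is $\exp(ts+O(s^2))$, where the \emph{slowness} $t$ is positive for forward waves and negative for backward waves. A flow of order $1/2$ is called \emph{diffusive}. A flow with $\zeta_0=-1$ and $k=1$ is called \emph{staggered}; it has order zero. Let $n$ and $m$ be the numbers of forward and backward waves.

\state{Lemma 6}{At any range, some $P_j$ or $Q_j$ has a pole of order at least two at $s=0$. If $r\le3$, then, after mirroring if necessary, one of the following holds.
\newline(A) $n=m\in\{1,2\}$, and the other $3-n$ flows in each direction are diffusive.
\newline(B) $(n,m)\in\{(2,2),(3,2),(3,3)\}$, and no three waves share a slowness. There is at most one other flow in each direction, and it has order zero. A forward staggered flow occurs only together with a backward one.}

\pf Let $\nu_*$ be the largest forward order, or $0$ if there is no forward flow. In \eqref{Y}, take $s>0$ and $z=1-s^{\nu_*}/2$. Then $|1-\phi_iz|\le C|1-\phi_i|$ for all $i$, so
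\begin{equation}\label{count1}
\Sigma_b\ge2-\nu_*/2 .
\end{equation}
Next, suppose that $k\ge1$ forward waves share a slowness $t$. By continuity we may take $s=\I\omega$ and $z=(1-\omega^2)e^{ts}$ in \eqref{Y}. For these waves $|1-\phi_iz|=O(\omega^2)$. For the other flows $|1-\phi_iz|\le C|1-\phi_i|$. Hence $\omega^{\Sigma_b-2-k}\le C\omega^{-1}$, that is,
\begin{equation}\label{count2}
\Sigma_b\ge k+1 .
\end{equation}
Together these give $\Sigma_b\ge7/4$, and likewise $\Sigma_f\ge7/4$. Now $\log|\kappa|$ is the mean of $\log|a|$ on $|z|=1$. By \eqref{kappa}, $a$ has a pole of order at least $3/2$ at $s=0$, and this order is an integer.

Let $r\le3$. Without a backward wave, \eqref{count1} would require three backward diffusive flows and a forward wave. By Lemma 5(b) there would then be four forward flows. So there are waves in both directions. Now \eqref{count2} gives $\Sigma_f,\Sigma_b\ge2$, and it excludes three equal slownesses.

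A flow of order $1/k$ with $k\ge3$ must then be accompanied by two waves in its direction. So there is at most one such flow per direction, contrary to Lemma 5(c). Hence all orders lie in $\{0,\frac12,1\}$, with equally many diffusive flows in both directions. This leaves (A) and (B). \fin

From now on $r\le3$. Complex conjugation permutes the flows of a given direction and order. This has two consequences.
\begin{itemize}
\item In case (A), the forward diffusive coefficients $c$ are either positive or form a conjugate pair. We call the case \emph{oscillatory} if their arguments are $\pm\pi/4$.
\item In case (B), a flow of order zero is real for $s>0$. By Lemma 5, it is staggered, or has a limit in $(-1,1)$, or tends to $-1$ with $k=2$ and $c$ real.
\end{itemize}

\subsection{Analysis IV: the limit of long chains}

Widom's formula \cite[Chapter 2]{BG} states that, if the zeros $\zeta_i$ are distinct, then
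\begin{equation}\label{widom}
D_N=\Big(\kappa\prod_i\phi_i\Big)^N\sum_{|I|=n_0}\ \prod_{i\in I}\zeta_i^N\prod_{i\in I,\ l\notin I}(1-\zeta_l/\zeta_i)^{-1}.
\end{equation}
Put $\hat\beta=e^{-1/N}$ and $\hat D_N=\det T_{N-1}\big((1-\hat\beta/z)a\big)$. Replace the first row of $T_N(a)$ by $(1,\hat\beta,\dots,\hat\beta^{N-1})$, and subtract from each column $\hat\beta$ times the preceding one. The determinant is $\hat D_N$, so Cramer's rule gives
\begin{equation}\label{heine}
\Big|\frac{\hat D_N}{D_N}\Big|=\Big|\sum_{k=1}^N\hat\beta^{k-1}\big(T_N(a)^{-1}\big)_{k1}\Big|\le\gamma\sqrt N\qquad(\re s\ge0).
\end{equation}

Let $\langle\cdot\rangle_v$ denote the divided difference on $n+m$ nodes $v_i$. The Cauchy--Binet formula gives, for any function $f$,
\begin{equation}\label{CB}
\sum_{|I|=n}\frac{\prod_{i\in I}f(v_i)}{\prod_{i\in I,\,l\notin I}(v_i-v_l)}
=\det\big(\langle x^{j+n-1-l}f(x)\rangle_v\big)_{j,l=0}^{n-1}.
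\end{equation}
Let $\Delta_n(v)$ be this quantity for $f(x)=e^x$. It is entire in $v$, and
\begin{equation}\label{Delta}
\Delta_n(0)=\det\Big(\frac1{(m+l-j)!}\Big)=\prod_{j=0}^{n-1}\frac{j!}{(m+j)!}\ne0,\qquad
\Delta_n(v)=e^{\sum v_i}\Delta_m(-v).
\end{equation}
The second identity follows by taking complements of $I$. With $t=(t_1,\dots,t_{n+m})$ the vector of slownesses, put
\[
\Phi(\sigma)=\sigma^{nm}\Delta_n(\sigma t).
\]
This is \eqref{CB} with nodes $t$ and $f(x)=e^{\sigma x}$. It is an exponential polynomial with a zero of order $nm$ at $0$. Its largest exponent comes only from the set of forward waves, and has a constant coefficient.

In case (B) we need two more pieces of notation. Write $\phi_*,\beta_*$ for the flows of order zero, when they exist.
\begin{itemize}
\item If both are staggered, with $\phi_*\beta_*=e^{-\tau s+O(s^2)}$, put $\Lambda=1-e^{-\tau\sigma}$. Otherwise put $\Lambda=1$.
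\item If $(n,m)=(3,2)$ and $\beta_*=-e^{-\tau s+O(s^2)}$ is staggered, put
\[
\Psi_\pm=\Phi(\sigma)\pm e^{-\tau\sigma}\sigma^6\Delta_2(\sigma t)=\Phi(\sigma)\pm e^{(\sum t_i-\tau)\sigma}\Phi(-\sigma).
\]
Otherwise put $\Psi_\pm=\Phi$.
\end{itemize}

\state{Lemma 7}{Let $s=\sigma/N$, with $\sigma$ in a small disc around a point $\sigma_0\ne0$ with $\re\sigma_0\ge0$. There are analytic zero-free functions $G_N,\hat G_N$ such that the following holds uniformly. In the non-oscillatory case (A),
\[
D_N/G_N=\Phi\big(\sigma-(c_*+o(1))\sqrt{\sigma/N}\big)+O(1/N)\qquad\text{with }c_*>0 .
\]
In case (B), with the sign $\pm$ equal to $(-1)^N$,
\[
D_N/G_N=\Lambda\Psi_\pm+O(1/N),\qquad
\hat D_N/\hat G_N=\Lambda\,\Delta_n(\sigma t,-1)+O(1/N),\qquad
|\hat G_N/G_N|\asymp N^{2-m}.
\]}

\pf For the waves put $v_i=N\log\zeta_i=\sigma t_i+O(1/N)$. Suppose first that the zeros stay at distance at least of order $1/N$ from each other.

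\emph{Main terms.} Call a term of \eqref{widom} \emph{main} if, apart from waves, $I$ contains exactly the forward zeros. It then contains a set $J$ of $n$ waves. For waves $i,l$ and other flows $\phi,\beta$, the following hold up to factors $1+O(1/N)$:
\[
\frac1{1-\zeta_l/\zeta_i}\approx\frac N{v_i-v_l},\qquad
\frac1{1-\phi\zeta_l}\approx\frac{e^{v_l/(N(1-\phi))}}{1-\phi},\qquad
\frac1{1-\beta/\zeta_i}\approx\frac{e^{-v_i/(N(1-\beta))}}{1-\beta}.
\]
Let $\epsilon$ be the sum of $1/(N(1-\phi))$ and $1/(N(1-\beta))$ over all flows that are not waves. Up to a factor independent of $J$, a main term equals
\begin{equation}\label{main}
N^{nm}\,\frac{\prod_{i\in J}e^{(1-\epsilon)v_i}}{\prod_{i\in J,\,l\notin J}(v_i-v_l)}\,\big(1+O(1/N)\big).
\end{equation}
So the main terms add up to a zero-free factor times $\Delta_n((1-\epsilon)v)+O(1/N)$. In case (A), $\epsilon\sigma=(c_*+o(1))\sqrt{\sigma/N}$, where $c_*>0$ is twice the sum of $1/c$ over the forward diffusive coefficients. In case (B), $\epsilon=O(1/N)$.

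\emph{Other terms.} Relative to the main terms, any other term contains the $N$-th power of a flow that is not a wave, and its remaining factors are polynomially bounded in $N$. Unless that flow is staggered, this power is $O(e^{-\sqrt N/C})$. This settles case (A).

In case (B), the symbol of $\hat D_N$ has one more backward wave, with $v=-1$. So $m$ is replaced by $m+1$ for $\hat D_N$. A term in which $I$ contains $n'$ waves receives a factor of size $N^{n'(n+m-n')}$ from the pairs of waves. Two situations remain.

Suppose both $\phi_*$ and $\beta_*$ are staggered. The main terms then carry the factor $(1-\phi_*\beta_*)^{-1}$, of size $N$. Exchanging $1/\phi_*$ for $\beta_*$ in $I$ multiplies a main term by $-(\phi_*\beta_*)^N(1+O(1/N))$, which produces $\Lambda$. The remaining terms lack that factor of size $N$ and have $n'\in\{1,3\}$. Then $n'(n+m-n')\le nm$ for both $(n,m)=(2,2)$ and $(2,3)$, so their relative size is $O(1/N)$.

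Suppose only $\beta_*$ is staggered. The terms that may matter have $\beta_*\in I$ and $n'=n-1$, so their relative size is $O(N^{n-m-1})$. This is $O(1/N)$, except for $D_N$ with $(n,m)=(3,2)$. There, $\beta_*$ contributes the factor $2^{-3}(1+O(1/N))$ to both kinds of terms. The sum is thus proportional to $\Delta_3(v)+\beta_*^N\Delta_2(v)+O(1/N)$, which gives $\Psi_\pm$.

Comparing the prefactors gives $|\hat G_N/G_N|\asymp N^n/|\kappa|$. By \eqref{kappa} this is of order $N^{2-m}$.

\emph{Close zeros.} The determinants, the prefactors and the approximations above are all analytic in the zeros, regarded as free variables. If some zeros coincide or are too close, let each $\log\zeta_i$ of a wave or diffusive flow run over a circle of radius $R_i/N$ around its value. Choose the constants $R_i$ so far apart that the zeros stay separated. The estimates hold on this torus, and hence at its center by the maximum principle. \fin

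\subsection{Analysis V: diffusive flows destabilize the waves}

\state{Lemma 8}{Case (A) is impossible.}

\pf We find zeros of $D_N$ in $\re s>0$, which contradicts \eqref{nozero}.

\emph{Non-oscillatory case.} The function $\Delta_n(\sigma t)$ is entire of exponential type. As $\sigma\to+\infty$ it is asymptotic to $\sigma^{-nm}$ times an exponential, so it is not itself an exponential. By Hadamard's theorem it has a zero. Since $n=m$, \eqref{Delta} shows that its zeros are nonzero and symmetric under $\sigma\mapsto-\sigma$. So $\Phi$ has a zero $\sigma_0\ne0$ with $\re\sigma_0\ge0$, of some multiplicity $k$.

Put $F_N=D_N/G_N$. On a small circle around $\sigma_0$, Lemma 7 gives
\[
\log(F_N/\Phi)=-c_*\sqrt{\sigma/N}\;\Phi'/\Phi+o(N^{-1/2}).
\]
By the argument principle, $F_N$ has $k$ zeros $\sigma_j$ inside the circle, and
\[
\sum_j(\sigma_j-\sigma_0)=-\frac1{2\pi\I}\oint\log\frac{F_N}\Phi\,d\sigma=kc_*\sqrt{\sigma_0/N}+o(N^{-1/2}).
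\]
The right side has positive real part for large $N$. So some $\sigma_j$ has positive real part.

\emph{Oscillatory case.} Here $n=m=1$, and the forward diffusive coefficients are $ce^{\pm\I\pi/4}$ with $c>0$. All six zeros have distinct leading terms, so they are power series in $\sqrt s$. Let $t_1>0>t_2$ be the slownesses, and put $\tau=t_1-t_2$ and $\Omega=2\pi/\tau$. Take $s=\sigma/N$ and $\sigma=\I\Omega+\xi/\sqrt N$, with $\xi$ in a compact set.

To leading order, the logarithms of the diffusive zeros are $c\sqrt{\Omega/N}$ times $\I,1$ (forward) and $-\I,-1$ (backward). Terms of \eqref{widom} that displace a zero of the pair $\pm1$ are exponentially small. Let $\phi,\beta$ be the flows of the pair $\pm\I$. They are interchanged, as zeros, by $\sqrt s\mapsto-\sqrt s$. Hence, for a constant $A\ne0$,
\[
\phi^N=AB(1+o(1)),\qquad \beta^N=A^{-1}B(1+o(1)),\qquad
B=e^{-\I c\sqrt{\Omega N}-\eta\xi},\qquad \eta=\frac c{2\sqrt\Omega}.
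\]
Six terms remain. We divide them by the term in which $I$ is the set of forward zeros. Each factor $(1-\zeta_l/\zeta_i)^{-1}$ is a Laurent series in $\sqrt s$, with a double pole if both zeros are waves and a simple pole otherwise.
\begin{itemize}
\item By \eqref{main}, the two main terms add up to $\tau(\xi-\alpha_0)/\sqrt N+o(N^{-1/2})$. Here $\alpha_0=c_*\sqrt{\I\Omega}$ has positive real part.
\item Exchanging $1/\phi$ for $\beta$ multiplies the first main term by $\varrho B^2(1+o(1))$. We have $|\varrho|=1$, because the exchange conjugates the leading terms of all nine factors. Also exchanging the waves gives a further factor $-e^{-\tau\sigma}(1+\text{const}\cdot\sqrt s+O(1/N))$. These two terms add up to $\tau\varrho B^2(\xi-\text{const})/\sqrt N+o(N^{-1/2})$.
\item In the last two terms, $I$ contains both waves or neither. The double pole is absent, so each equals $\text{const}\cdot B/\sqrt N+o(N^{-1/2})$.
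\end{itemize}
Up to a zero-free factor, $D_N$ is therefore
\[
\xi\,(1+\varrho B^2)-\alpha(B)+o(1),
\]
where $\alpha$ is a fixed polynomial with $\alpha(0)=\alpha_0$.

The function $\Xi(B)=\alpha(B)/(1+\varrho B^2)$ is analytic in $|B|<1$. The function $\log|B|+\eta\re\Xi(B)$ tends to $-\infty$ at $B=0$. Its mean on $|B|=R$ is $\log R+\eta\re\alpha_0$, which is positive for $R$ near $1$. So it vanishes at some $B_0$ with $0<|B_0|<1$. Then $\xi_0=\Xi(B_0)$ has positive real part, and $|B_0e^{\eta\xi_0}|=1$.

The numbers $e^{-\I c\sqrt{\Omega N}}$ accumulate at every point of the unit circle. Choose a subsequence along which they tend to $B_0e^{\eta\xi_0}$. The limit function of $\xi$ vanishes at $\xi_0$, and it is not identically zero, being asymptotic to $\xi$ as $\xi\to+\infty$. By Hurwitz's theorem, $D_N$ has a zero with $\re\xi>0$. \fin

\subsection{Analysis VI: pure waves resonate, and conclusion}

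In case (B), Lemma 7, \eqref{nozero} and Hurwitz's theorem show that neither $\Psi_+$ nor $\Psi_-$ vanishes in $\re\sigma>0$. This is very restrictive.

\state{Lemma 9}{In case (B), the slownesses are distinct, and there is an $\Omega>0$ for which all the numbers $e^{\I\Omega t_i}$ are equal.}

\pf \emph{The slownesses are distinct.} Suppose that exactly $k\in\{1,2\}$ values are double. As two nodes merge in \eqref{CB}, the terms containing exactly one of them combine into a derivative, which produces a factor $\sigma$. The coefficient of $\sigma^k$ in $\Phi$ is a nonzero multiple of an exponential, times the sum \eqref{CB} over the simple nodes with $n-k$ in place of $n$. That sum has a unique largest exponent, so it is not zero.

Since $\Phi=(\Psi_++\Psi_-)/2$, one of $\Psi_\pm$ has a nonconstant polynomial coefficient. After division by its leading term, it reads $1+\sum_{\theta>0}p_\theta(\sigma)e^{-\theta\sigma}$, and $\nu=\max(\deg p_\theta)/\theta$ is positive. Put $\sigma=\I\omega+\nu\log\omega+\xi$ and let $\omega\to\infty$ along a suitable sequence. The limit is an exponential sum in $\xi$ with at least two terms, so it has a zero. Hurwitz's theorem then gives zeros with $\re\sigma>0$, a contradiction.

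\emph{Their differences are commensurable.} Suppose not. Then there is a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb R$ that vanishes on $t_1-t_2$ but not on all differences $t_i-t_l$. Let $g$ be the polynomial of least degree with $g(t_i)=\psi(t_i)$. Its degree $d$ satisfies $2\le d\le n+m-1$, and by scaling $\psi$ we make $g$ monic.

In the exponential sums $\Psi_\pm$ and $\Phi$, replace each $e^{\theta\sigma}$ by $e^{\theta\sigma+\psi(\theta)y}$. This defines $\Psi_\pm(\sigma,y)$ and $\Phi(\sigma,y)$. For imaginary $y$, Kronecker's approximation theorem makes $\Psi_\pm(\cdot,y)$ a locally uniform limit of vertical translates of $\Psi_\pm$. So it has no zero in $\re\sigma>0$.

At $y=0$, $\Psi_\pm$ vanishes at $\sigma=0$ to order at least $nm$. By Weierstrass preparation, the nearby zeros are Puiseux series $\sigma_j(y)$. Suppose one had a leading term $cy^\theta$ with $\theta<1$. Its branches over imaginary $y$ would point in directions forming a progression of step $\pi\theta<\pi$, and one of these would enter $\re\sigma>0$. Hence $\sigma_j(y)=O(y)$ for all $j$. It follows that $\Psi_\pm(\sigma,y)$, and so $\Phi(\sigma,y)$, vanish at $(0,0)$ to total order at least $nm$. Since $d\ge2$,
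\begin{equation}\label{flat}
\Phi(\epsilon\sigma,\epsilon^d)=\text{const}\cdot(\epsilon\sigma)^{nm}+O(\epsilon^{nm+1}).
\end{equation}

We now compute the left side from \eqref{CB}, with nodes $t$ and $f(x)=e^{\epsilon\sigma x+\epsilon^dg(x)}$. Define $\chi_k(\sigma)$ by $e^{\sigma x+x^d}=\sum_k\chi_kx^k$. The coefficient of $\epsilon^k$ in $f$ is $\chi_kx^k$ plus lower powers of $x$. The divided difference annihilates polynomials of degree below $n+m-1$ and maps $x^{n+m-1}$ to $1$. So the $(j,l)$ entry in \eqref{CB} is $\epsilon^{m+l-j}(\chi_{m+l-j}+O(\epsilon))$. The coefficient of $\epsilon^{nm}$ in \eqref{flat} is therefore $\det(\chi_{m+l-j})$. Its lowest-order term in $\sigma$ is as follows.
\[
\begin{array}{c|l|cccc}
(n,m)&\det(\chi_{m+l-j})&d=2&d=3&d=4&d=5\\\hline
(2,2)&\chi_2^2-\chi_1\chi_3&1&-\sigma&&\\
(3,2)&\chi_2^3-2\chi_1\chi_2\chi_3+\chi_3^2+(\chi_1^2-\chi_2)\chi_4&1/2&1&\sigma^2/2&\\
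(3,3)&\chi_3^3-2\chi_2\chi_3\chi_4+\chi_1\chi_4^2+(\chi_2^2-\chi_1\chi_3)\chi_5&-\sigma/4&1&\sigma&\sigma^4/12
\end{array}
\]
In each case the degree is less than $nm$, contradicting \eqref{flat}. \fin

\state{Theorem 10}{No controller \eqref{ctrl} of range at most three is string stable towards both ends. In particular, no symmetric controller \eqref{ctrl} of range at most three is string stable towards the leader.}

\pf By Lemmas 6 and 8 we are in case (B). Take $\Omega$ from Lemma 9, and let $\omega_*$ be the common value of the $e^{\I\Omega t_i}$. Put $\sigma=\I\Omega+\xi$, and restrict to even $N$. By Lemma 7 and \eqref{heine}, the function
\[
R_N=\frac{\hat D_N/\hat G_N}{D_N/G_N}
\]
satisfies, for small $|\xi|$,
\begin{equation}\label{upper}
|R_N|\le CN^{m-3/2}\qquad(\re\xi\ge0).
\end{equation}
On small circles around $\xi=0$, it converges uniformly to $R=\Delta_n(\sigma t,-1)/\Psi_+$.

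\emph{The limit has a pole of order $p\ge m$ at $\xi=0$.} We have $\Phi(\pm\sigma)=\omega_*^{\pm n}\Phi(\pm\xi)$, so $\Psi_+$ vanishes at $\xi=0$ to order at least $nm$. For the numerator, add the node $t_0=-1/\sigma$ to $t$. By \eqref{CB},
\[
\omega_*^{-n}\sigma^{n(m+1)}\Delta_n(\sigma t,-1)=\det\big(H_{jl}+c(\xi)\,t_0^{\,j+n-1-l}\big),
\]
where
\[
H_{jl}=\langle x^{j+n-1-l}e^{\xi x}\rangle_{t,t_0}=\frac{\xi^{m+1+l-j}}{(m+1+l-j)!}\,(1+O(\xi)),\qquad
c(\xi)=\frac{e^{-1}/\omega_*-e^{\xi t_0}}{\prod_{i\ge1}(t_0-t_i)} .
\]
Note that $c(0)\ne0$. The perturbation of $H$ has rank one, so the determinant is $\det H$ plus a combination of cofactors of $H$. The order of $\det H$ is $n(m+1)$, and the $(j,l)$ cofactor has order at least $n(m+1)-(m+1+l-j)$. This is smallest only for $(j,l)=(0,n-1)$, where it equals $(n-1)m$. The leading coefficient of that cofactor is nonzero by \eqref{Delta}. So the numerator vanishes to order exactly $(n-1)m$, and $p\ge m$.

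\emph{The poles of $R_N$ are very close to the axis.} Fix a small disc $|\xi|\le\rho$ in which $\Lambda\Psi_+$ vanishes only at $0$. Let $\xi_j$ be the zeros of $D_N$ in this disc; for large $N$ their number is fixed. Lemma 7 and the argument principle give $\sum\xi_j=O(1/N)$ and $\sum\xi_j^2=O(1/N)$. By \eqref{nozero}, each $\epsilon_j=-\re\xi_j$ is positive. Hence
\[
\epsilon_j=O(1/N),\qquad |\xi_j|=O(N^{-1/2}).
\]

\emph{Such poles force a high peak.} Put
\[
E(\xi)=1-\prod_j\frac{\xi-\xi_j}{\xi+\bar\xi_j}.
\]
This function is analytic for $\re\xi\le0$, and $E^{p+1}-1$ is divisible by $\prod_j(\xi-\xi_j)$. With $\Gamma$ the boundary of the left half of the disc, the residue theorem gives
\[
\oint_{|\xi|=\rho}\xi^{p-1}R_N\,d\xi=\oint_\Gamma\xi^{p-1}R_N\,E^{p+1}\,d\xi .
\]
The left side tends to a nonzero limit, namely $2\pi\I$ times the leading Laurent coefficient of $R$. On the semicircle of $\Gamma$ we have $R_N=O(1)$ and $E=O(1/N)$. On the diameter, each factor of the product has modulus one, so $|E|\le\sum_j2\epsilon_j/|\xi-\xi_j|$. By \eqref{upper}, the diameter contributes at most
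\[
CN^{m-3/2}\sum_j\int_{\mathbb R}\frac{|y|^{p-1}\epsilon_j^{p+1}}{|\I y-\xi_j|^{p+1}}\,dy
\le CN^{m-3/2}\sum_j\epsilon_j|\xi_j|^{p-1}
\le CN^{m-3/2-(p+1)/2}.
\]
Since $p\ge m$ and $m\le3$, the exponent is at most $(m-4)/2<0$. So the right side tends to zero, a contradiction. \fin

\section{Conclusion}

For identical rational linear controllers of the form \eqref{ctrl}, string stability towards both ends is possible exactly when the range is at least four, and it always requires a double pole at the origin. At range four it is achieved without asymmetry, without knowledge of the vehicle index, and with cubic instead of exponential weights on the disturbances. Below range four, asymmetry protects one end, as in \cite{FS}, but nothing in this class protects both.

The result does not give string stability for unweighted disturbances on all vehicles, where Theorem 3 only yields a gain $O(N^3)$. We have not determined whether the cubic weight is the best possible for symmetric controllers, nor whether communication between neighbors lowers the threshold.

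\end{document}
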